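# LEARNING FROM POPULATION MARGINALS, REVISITED: A SHORT PROOF OF THE MINIMAX REGRET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In linear Stackelberg mean-field games, a leader who sees the followers' state distribution but not their actions has minimax regret $\widetilde\Theta(T^{(r+1)/(r+2)})$, where $r$ is the smallest of three model dimensions. This is the main theorem of *Learning from Population Marginals* (LPM). We give a shorter, self-contained proof for the same model class and the same algorithm. The upper bound needs no eluder dimension: one matrix inequality covers all three dimensions and costs a single logarithmic factor. The lower bound uses one game template and one test for every $r\ge0$. The same two arguments prove LPM's criterion for when action marginals improve the rate. There, one probe per step and elementary calculus replace diagnostic grids, balanced partitions, and subanalytic geometry.

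## 1 INTRODUCTION

A leader who sets incentives for a large population can often measure the population's condition but not its behavior. It must then learn how followers respond from its own rewards and transitions. LPM calls this feedback *state observation* (SO) and determines its cost over $T$ episodes:

$$\mathfrak R^*_{\rm SO}(T)=\widetilde\Theta\big(T^{\frac{r+1}{r+2}}\big),\qquad r=\min\{d_F,\,A-1,\,X(B-1)\}.$$

Here $d_F$ is the dimension of the follower features, and $A$, $X$, $B$ count leader actions, follower states, and follower actions. LPM's upper bound passes through a worst-case sequential dimension, which is estimated twice and then converted back into a bound on the actual errors. This raises a question: *Can the rate be read directly from the errors the algorithm makes?*

We show that it can. Record in a matrix the Bellman residual of episode $t$ at the query of episode $i$. Confidence bounds each row to the left of the diagonal, and optimism bounds regret by the trace. If episodes are grouped by fitted parameter, or by query, each diagonal block is nearly of low rank. One potential argument then bounds the trace.

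We next treat *marginal observation* (MO), where the leader also sees the distribution of follower actions. Both MO bounds follow from the SO arguments with small changes. Table 1 lists what is removed. Statements 2–7 are LPM's results and keep their numbers. We prove each in full and assume no lemma of LPM.

| Step | LPM | This paper |
|---|---|---|
| Summing residuals | Sequential dimension, two witness counts, greedy splitting into independent subsequences, tail integration | Lemma 1 |
| Hiding the optimum | Clipped log-ratio decoder, bi-Lipschitz packing | Linear functionals, explicit grid |
| Testing | Separate games and tests for $r=0$ and $r\ge1$ | One template, one test |
| Using action marginals | $(2XB^{2X-1})^{A-1}$ probes per step and state, uniform subanalytic parameterization | One probe per step, Rolle's theorem |
| Uninformative marginals | Balanced partitions, second-derivative rank argument | Bilinearity and analyticity, $e^y\ge1+y$ |

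Table 1: The steps in which the two proofs differ.

## 2 RELATED WORK

The only earlier proof we know is LPM's. From it we keep the algorithm, the three model facts in Lemma 8, the idea of covering either parameters or commitments, the bump located by the products $\theta_ip_i$, and the cyclic example in Proposition 6. The use of probes and the split between informative and uninformative states also originate there. Chen et al. (2023) and Zhang (2026) study quantal Stackelberg learning with visible follower actions, and the latter also uses sparse optimal commitments.

The confidence and telescoping steps are the standard ones of Jin et al. (2021). LPM continues through the eluder dimension of Russo and Van Roy (2013), using the elliptical potential (Dani et al., 2008; Abbasi-Yadkori et al., 2011) inside a witness count. We apply that potential directly to the residuals, in the manner of Du et al. (2021), Xie et al. (2022), and Zhong et al. (2022). Linear approximation on cells appears in Liu et al. (2020) and Maran et al. (2024). Their algorithms use the partition, whereas ours occurs only in the analysis. Our test is the classical bandit argument (Auer et al., 2002; Kleinberg, 2004). Lemma 10 is a covering bound of Vitushkin type (see Friedland and Yomdin, 2013). Its direct proof replaces LPM's appeal to Cluckers et al. (2020).

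## 3 PROBLEM FORMULATION

### 3.1 Linear games and quantal responses

The model is LPM's. The leader has $S$ states and action set $[A]$. Followers have state set $[X]$ and action set $[B]$. An augmented state $z=(s,\mu)$ consists of a leader state and a distribution $\mu$ on $[X]$. Each episode has $H$ steps and starts at a fixed $z_1=(s_0,\mu_0)$. We write $\mathcal P$ for a distribution on $[X]\times[B]$ and $\Delta$ for the simplex of distributions on $[A]$.

The known features $\phi(s,a,\mathcal P)\in\mathbb R^{d_L}$ and $\varphi(s,a,x,b)\in\mathbb R^{d_F}$ have Euclidean norm at most one. Step $h$ has three unknowns: a vector $\xi_h^*$ of norm at most one, a parameter $\theta_h^*\in\Theta=\{\theta:\|\theta\|_2\le B_\Theta\}$, and a vector $\omega_h^*$ of $d_L$ finite signed measures. The leader reward $u_h=\langle\phi,\xi_h^*\rangle$ and the follower reward $\langle\varphi,\theta_h^*\rangle$ take values in $[0,1]$. The next augmented state has law $\mathbb P_h(\cdot\mid s,a,\mathcal P)=\langle\phi(s,a,\mathcal P),\omega_h^*\rangle$. For every input, this is a probability measure under which the next population distribution is deterministic.

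For $x\in\operatorname{supp}\mu$, define the logit table and the response to a commitment $p\in\Delta$ by

$$L_z(\theta,p)_{xb}=\eta\sum_ap_a\langle\varphi(s,a,x,b)-\varphi(s,a,x,B),\theta\rangle,\qquad \mathcal P_\theta(z,p)(x,b)=\mu(x)\operatorname{softmax}_b\big(L_z(\theta,p)_{x\cdot}\big).$$

The other rows of $\mathcal P_\theta(z,p)$ are zero. The map $L_z$ is bilinear on $\mathbb R^{d_F}\times\mathbb R^A$.

### 3.2 Regularity and Bellman closure

**Assumption 1.** The map $\mathcal P\mapsto\phi(s,a,\mathcal P)$ is $L_\phi$-Lipschitz from $\ell_1$ to $\ell_2$.

**Assumption 2.** Let $U(s,a,\mathcal P)\in[0,H]$ be Borel and let $\Theta'\subseteq\Theta$ be nonempty and compact. If the envelope $W(z)=\sup_{p\in\Delta,\theta\in\Theta'}\sum_ap_aU(s,a,\mathcal P_\theta(z,p))$ is Borel, then for each $h$ we have $u_h+\mathbb P_hW=\langle\phi,w\rangle$ for some $w$ with $\|w\|_2\le R_UH$.

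### 3.3 Observation regimes and regret

Before episode $t$, the learner announces a policy $\pi^t$, consisting of Borel maps $\pi_h^t$ from augmented states to $\Delta$. At step $h$, the commitment is $p_h^t=\pi_h^t(z_h^t)$, the response is $\mathcal P_{\theta_h^*}(z_h^t,p_h^t)$, and the leader draws $a_h^t\sim p_h^t$. We call $\chi_h^t=(z_h^t,p_h^t,a_h^t)$ the *query*. Under SO, the learner sees the augmented states, its actions, and its rewards $u_h^t$. Under MO, it also sees the action marginal of the response.

Let $J(\pi)$ be the expected total leader reward, $J^*=\sup_\pi J(\pi)$, and $\operatorname{Reg}(T)=\sum_{t\le T}(J^*-J(\pi^t))$. Fix the dimensions, with $S,H,A,d_L\ge2$, and fix $\eta,B_\Theta,L_\phi>0$ and $R_U>1$. The class $\mathfrak C$ contains all features and games satisfying the conditions above. The minimax regret $\mathfrak R^*_{\rm SO}(T)$ is the infimum over SO learners of the supremum of $\mathbb E\operatorname{Reg}(T)$ over $\mathfrak C$, and likewise for MO. Learners are given the features and the fixed quantities. Constants $C,c>0$ depend only on the fixed quantities and may change from line to line.

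## 4 OPTIMISM UNDER STATE OBSERVATION

### 4.1 The algorithm

A *candidate* with *label* $(\theta,w)$, where $\theta\in\Theta$ and $\|w\|_2\le R_U$, is the function

$$q(z,p,a)=\langle\phi(s,a,\mathcal P_\theta(z,p)),w\rangle .$$

Let $\mathcal Q_h$ be the set of labeled candidates with all values in $[0,(H-h+1)/H]$. Put $k=\min\{A-1,X(B-1)\}$, and let $\Delta_k$ be the set of commitments with at most $k+1$ nonzero coordinates. A tuple $Q\in\prod_h\mathcal Q_h$ has greedy values

$$V_{Q,h}(z)=\max_{p\in\Delta_k}\sum_ap_aQ_h(z,p,a),\qquad V_{Q,H+1}=0. \tag{1}$$

With the loss $\mathcal L_{t,h}(q,V)=\sum_{i<t}[q(\chi_h^i)-u_h^i/H-V(z_{h+1}^i)]^2$, define

$$\mathcal C_t=\Big\{Q:\ \mathcal L_{t,h}(Q_h,V_{Q,h+1})\le\inf_{q\in\mathcal Q_h}\mathcal L_{t,h}(q,V_{Q,h+1})+\beta\ \text{ for all }h\Big\}.$$

The radius is $\beta=c_\beta[H(d_F+d_L)\log(c_\beta(T+1))+\log(2H(T+1)/\delta)]$, for a sufficiently large constant $c_\beta\ge2$.

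**Algorithm 1 (LPM).** Play a fixed policy in episode 1 and whenever $\mathcal C_t$ is empty. Otherwise, choose $Q^t\in\mathcal C_t$ maximizing $V_{Q,1}(z_1)$, and let $\pi_h^t(z)$ be a maximizer of smallest support in (1) for $Q^t$.

All maxima are of continuous functions on compact sets. As in LPM, they are taken by Borel selections.

### 4.2 Guarantees

The exponent comes from the following deterministic inequality.

**Lemma 1 (Diagonal bound).** *Let $I\subseteq[T]$, $\beta\ge1$, $D\ge0$, and let $(G_{ti})_{t,i\in I}$ be a real matrix. Give each $t\in I$ a tag $y_t$ in a metric space and vectors $\mathbf w_t,\mathbf f_t\in\mathbb R^m$ of norm at most $\Gamma$. Suppose that:*

*(i) $\sum_{i\in I,\,i\le t}G_{ti}^2\le\Gamma\beta$ for all $t$;*

*(ii) $|G_{ti}-\langle\mathbf w_t,\mathbf f_i\rangle|\le\Gamma\operatorname{dist}(y_t,y_i)$ for all $t,i$;*

*(iii) for each $\epsilon\in(0,1]$, the tags split into at most $\Gamma\epsilon^{-D}$ cells of diameter at most $\epsilon$.*

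*Then $\sum_{t\in I}|G_{tt}|\le C_{\Gamma,m}\,T^{\frac{D+1}{D+2}}\sqrt{\beta\log(eT)}$.*

**Theorem 2 (SO upper bound).** *For every game in $\mathfrak C$, $T\ge1$, and $\delta\in(0,1)$, Algorithm 1 satisfies, with probability at least $1-\delta$,*

$$\operatorname{Reg}(T)\le C\,T^{\frac{r+1}{r+2}}\log\frac{e(T+1)}{\delta}. \tag{2}$$

LPM states this bound with an unspecified power of the logarithm.

**Why does one lemma suffice?** Let $G_{ti}$ be the Bellman residual of $Q^t$ at the query of episode $i$. Tagging episodes by their fitted parameters verifies the lemma with $D=d_F$. Tagging them by their queries verifies it with $D=k$. The smaller of the two is $r$. Appendix A gives the proofs.

## 5 THE LOWER BOUND AND THE MINIMAX RATE

### 5.1 A matching lower bound

**Theorem 3 (SO lower bound).** *For every SO learner and $T\ge1$, there is a game in $\mathfrak C$ in which $\operatorname{Reg}(T)\ge cT^{\frac{r+1}{r+2}}$ with probability at least $1/4$.*

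**Why is no decoder needed?** The hard games favor commitments that bring $r$ follower logits close to a target $\lambda$. A logit equals $\lambda$ exactly when $\mathcal P(x,b)-e^\lambda\mathcal P(x,B)=0$. This condition is linear in $\mathcal P$, so a bump built from it is Lipschitz on the whole simplex. Appendix B gives the proof.

### 5.2 The minimax characterization

Since $0\le\operatorname{Reg}(T)\le HT$, Theorem 2 with $\delta=1/(T+1)$ and Theorem 3 give the main result.

**Corollary 4 (Minimax regret under SO).** $\ \mathfrak R^*_{\rm SO}(T)=\widetilde\Theta\big(T^{\frac{r+1}{r+2}}\big)$.

## 6 WHAT DO ACTION MARGINALS ADD?

### 6.1 The criterion

Consider a linear space of $m\times B$ tables with zero last column, where $1\le m\le X$. It is *blind* if there are positive weights $\mu_x$, summing to one, such that $\sum_x\mu_x\operatorname{softmax}_b(L_{x\cdot})=1/B$ for every table $L$ in the space and every $b$. LPM's capacity $C_{\rm lin}=C_{\rm lin}(X,B)$ is the largest dimension of a blind space.

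**Theorem 5 (Capacity criterion).** *Let $1\le d_F\le k$. If $C_{\rm lin}\ge d_F$, then $\mathfrak R^*_{\rm MO}(T)=\widetilde\Theta(T^{\frac{d_F+1}{d_F+2}})$. Otherwise, $\mathfrak R^*_{\rm MO}(T)=\widetilde O(T^{\frac{d_F}{d_F+1}})$. Thus SO and MO have the same order in $T$ exactly when $C_{\rm lin}\ge d_F$.*

**Why is one probe enough?** One nontrivial equation for the action marginal confines all later fitted parameters at that step to a hypersurface. At a state that offers no such equation, greedy commitments use at most $1+C_{\rm lin}$ actions. Lemma 1 handles the first case by parameter tags and the second by query tags.

### 6.2 A matching separation

**Proposition 6.** *We have $C_{\rm lin}\le X-1$, with equality when $X\mid B$.*

**Corollary 7.** *If $d_F=X\ge2$, $X\mid B$, and $A\ge X+1$, then $\mathfrak R^*_{\rm SO}(T)=\widetilde\Theta(T^{\frac{X+1}{X+2}})$ and $\mathfrak R^*_{\rm MO}(T)=\widetilde\Theta(T^{\frac{X}{X+1}})$.*

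Appendix C proves these three results. The SO theorem does not depend on it.

## 7 CONCLUSION

The SO minimax rate follows from the standard optimism argument, one diagonal bound, and one testing argument. The same tools give the MO criterion. As in LPM, the results concern the dependence on $T$ with all other parameters fixed, and they make no claim about computational efficiency.

## A PROOF OF THE SO UPPER BOUND

### A.1 The diagonal bound

*Proof of Lemma 1.* In this proof, $C$ depends only on $\Gamma$ and $m$. Take $\epsilon=T^{-1/(D+2)}$, and let $I'$ be the set of indices whose tags lie in one cell. For $t\in I'$, put $\Lambda_t=\mathrm{Id}+\sum_{i\in I',\,i\le t}\mathbf f_i\mathbf f_i^\top$. Conditions (i) and (ii) give

$$\mathbf w_t^\top\Lambda_t\mathbf w_t\le C(\beta+|I'|\epsilon^2).$$

Since $\det(\Lambda_t-\mathbf f_t\mathbf f_t^\top)=(1-\mathbf f_t^\top\Lambda_t^{-1}\mathbf f_t)\det\Lambda_t$ and $x\le-\log(1-x)$, telescoping gives

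$$\sum_{t\in I'}\mathbf f_t^\top\Lambda_t^{-1}\mathbf f_t\le\log\det\Lambda_{\max I'}\le C\log(eT).$$

By (ii) with $i=t$, we have $G_{tt}^2=\langle\mathbf w_t,\mathbf f_t\rangle^2\le(\mathbf w_t^\top\Lambda_t\mathbf w_t)(\mathbf f_t^\top\Lambda_t^{-1}\mathbf f_t)$. Summing within each cell and then over cells yields

$$\sum_{t\in I}G_{tt}^2\le C(\beta\epsilon^{-D}+T\epsilon^2)\log(eT)\le C\beta\,T^{\frac D{D+2}}\log(eT).$$

Cauchy–Schwarz finishes the proof. □

### A.2 Backups and confidence

Define the normalized backup

$$(\mathsf T_hV)(z,p,a)=(u_h/H+\mathbb P_hV)\big(s,a,\mathcal P_{\theta_h^*}(z,p)\big).$$

Softmax is Lipschitz, so by Assumption 1 candidates are $C$-Lipschitz in $(\theta,w,p)$, uniformly in $(z,a)$. They are also jointly continuous in $(z,p)$, so greedy values are Borel.

**Lemma 8 (Three model facts).**

*(a) If $V$ is Borel with values in $[0,(H-h)/H]$, then $\mathsf T_hV\in\mathcal Q_h$, with a label of the form $(\theta_h^*,v)$.*

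*(b) For a candidate $q$ with parameter $\theta$, the function $p\mapsto\sum_ap_aq(z,p,a)$ has a maximizer over $\Delta$ with at most $1+\operatorname{rank}L_z(\theta,\cdot)$ nonzero coordinates. This maximizer lies in $\Delta_k$.*

*(c) At each step, the augmented state lies almost surely in a set of at most $Sd_L$ points, determined by the game.*

*Proof.* (a) Let $U(s,a,\mathcal P)=HV(s,\mu)$, where $\mu$ is the state marginal of $\mathcal P$. Its envelope is $HV$. Apply Assumption 2 and divide by $H$.

(b) Take any maximizer $p^*$. On the polytope $\{p\in\Delta:L_z(\theta,p)=L_z(\theta,p^*)\}$ the response is constant, so the objective is linear and some vertex is a maximizer. The support of a vertex is at most the rank of the equality constraints, including $\sum_ap_a=1$. Finally, $\operatorname{rank}L_z(\theta,\cdot)\le X(B-1)$.

(c) The first state is fixed. The possible laws of the next population distribution are Dirac masses in the span of $d_L$ fixed measures. Distinct Dirac masses are linearly independent, so at most $d_L$ occur. □

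By (a), the recursion $Q_h^*=\mathsf T_hV_{Q^*,h+1}$ defines a tuple with parameters $\theta_h^*$. By (b), its greedy values are maxima over all of $\Delta$. Backward induction therefore gives $HV_{Q^*,1}(z_1)\ge J^*$.

**Lemma 9 (Confidence).** *For any learner, the following holds with probability at least $1-\delta/2$. For all $t\le T$, we have $Q^*\in\mathcal C_t$, and*

$$\sum_{i<t}(Q_h-\mathsf T_hV_{Q,h+1})(\chi_h^i)^2\le4\beta\qquad\text{for all }Q\in\mathcal C_t\text{ and all }h.$$

*Proof.* Fix $t$, $h$, $q\in\mathcal Q_h$, and a greedy value $V=V_{Q,h+1}$. Set

$$g_i=(q-\mathsf T_hV)(\chi_h^i),\qquad\zeta_i=u_h^i/H+V(z_{h+1}^i)-\mathsf T_hV(\chi_h^i),\qquad Z=\sum_{i<t}\big(2g_i\zeta_i-\tfrac12g_i^2\big).$$

Given the history through $\chi_h^i$, the variable $\zeta_i$ is centered and lies in an interval of length one. Hoeffding's lemma gives $\mathbb Ee^Z\le1$.

The variable $Z$ is $CT$-Lipschitz in the labels of $q$ and $Q_{h+1}$. As $H\ge2$, a fixed net of $N\le(CT)^{H(d_F+d_L)}$ admissible label pairs approximates $Z$ to within one. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ we have $Z\le1+\log(2HTN/\delta)\le\beta$ for all $t,h,q,V$. On this event,

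$$\mathcal L_{t,h}(q,V)-\mathcal L_{t,h}(\mathsf T_hV,V)=\tfrac12\sum_{i<t}g_i^2-Z\ge\tfrac12\sum_{i<t}g_i^2-\beta.$$

Taking $V=V_{Q^*,h+1}$ shows that $Q^*\in\mathcal C_t$. If $Q\in\mathcal C_t$ and $q=Q_h$, the left side is at most $\beta$ because $\mathsf T_hV\in\mathcal Q_h$. This gives the bound $4\beta$. □

### A.3 Completion of the proof

*Proof of Theorem 2.* For any tuple $Q$ and policy $\pi$, telescoping gives

$$V_{Q,1}(z_1)-J(\pi)/H=\mathbb E^\pi\sum_h\big[V_{Q,h}(z_h)-\mathsf T_hV_{Q,h+1}(\chi_h)\big]. \tag{3}$$

Wherever $\pi$ is greedy for $Q$, we may replace $V_{Q,h}(z_h)$ by $Q_h(\chi_h)$ inside the expectation.

For $t\ge2$, let $g_{t,h}=Q_h^t-\mathsf T_hV_{Q^t,h+1}$ and $Y_t=\sum_hg_{t,h}(\chi_h^t)$, with $Y_t=0$ if no tuple is selected. Then $|Y_t|\le H$. On the event of Lemma 9, optimism and (3) give $J^*-J(\pi^t)\le H\,\mathbb E[Y_t\mid\text{episodes before }t]$. Apply the Azuma–Hoeffding inequality to $(Y_t)$ with failure probability $\delta/2$, and intersect the two events. With probability at least $1-\delta$, the conclusions of Lemma 9 hold and

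$$\operatorname{Reg}(T)\le H+H^2\sqrt{2T\log(2/\delta)}+H\sum_h\sum_{t=2}^Tg_{t,h}(\chi_h^t). \tag{4}$$

Fix $h$ and let $G_{ti}=g_{t,h}(\chi_h^i)$ for $t,i\in\{2,\dots,T\}$. Condition (i) of Lemma 1 follows from Lemma 9 and $|G_{tt}|\le1$. We verify (ii) and (iii) in two ways.

**Parameter tags.** Let $(\theta_t,w_t)$ be the label of $Q_h^t$, and let $(\theta_h^*,v_t)$ be a label of $\mathsf T_hV_{Q^t,h+1}$. Write $\phi_i(\theta)=\phi(s_h^i,a_h^i,\mathcal P_\theta(z_h^i,p_h^i))$, so that

$$G_{ti}=\langle\phi_i(\theta_t),w_t\rangle-\langle\phi_i(\theta_h^*),v_t\rangle.$$

Take $y_t=\theta_t$, $\mathbf w_t=(w_t,-v_t)$, and $\mathbf f_i=(\phi_i(\theta_i),\phi_i(\theta_h^*))$. Condition (ii) holds because $\phi_i$ is $C$-Lipschitz. Condition (iii) holds with $D=d_F$ because the tags lie in $\Theta$.

**Query tags.** Take $y_t=\chi_h^t$, with the metric $\|p-p'\|_1+\mathbf 1\{(z,a)\ne(z',a')\}$, and the scalars $\mathbf w_t=G_{tt}$ and $\mathbf f_i=1$. Condition (ii) holds because $g_{t,h}$ is bounded and $C$-Lipschitz in $p$. By Lemma 8(c), the tags lie in at most $Sd_LA$ copies of $\Delta_k$, which is a union of $k$-dimensional faces. So (iii) holds with $D=k$.

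Lemma 1 therefore applies with $D=\min\{d_F,k\}=r$. Substitute its bound into (4) and use $\beta\le C\log(e(T+1)/\delta)$. □

## B PROOF OF THE SO LOWER BOUND

Set $D=r$, $n=2\lceil T^{1/(D+2)}\rceil$, and $\epsilon=1/n\le1/2$.

### B.1 The game template

Section B.2 specifies a function $\psi(s_0,a,\mathcal P)\in[0,\epsilon]$ whose Lipschitz constant in $\mathcal P$ is at most a number $L_\psi$ independent of $T$. Put $\psi=1$ at all other leader states, and fix one such state $s_+$. Choose $\kappa\in(0,1/2]$ with $\kappa L_\psi\le L_\phi$ and $(1-\kappa)^{-1}+2\kappa\le R_U$. Padding vectors with zeros as needed, set

$$\phi=(1-\kappa,\ \kappa\psi).$$

For a follower parameter $\theta$ and $\tau\in\{-1,0,1\}$, define the game $M(\theta,\tau)$ as follows.

- The population distribution is always $\mu_0$, and $\theta_1^*=\theta$, while $\theta_h^*=0$ for $h\ge2$.
- Step 1 leads to $s_+$ with probability $\frac12+\tau\kappa^2\psi$ and to $s_0$ otherwise. Later steps choose between these two states by a fair coin.
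- The only nonzero leader reward is $u_2=\kappa^2\psi$.

This game is linear. We have $\xi_2^*=(0,\kappa)$, and the transition masses at $(s_+,\mu_0)$ and $(s_0,\mu_0)$ are $(\frac1{2(1-\kappa)},\pm\tau\kappa)$, with $\tau$ replaced by $0$ after step 1. Any continuation with values in $[0,H]$ has a backup coefficient of norm at most $H/(1-\kappa)+\kappa H+\kappa\le R_UH$. Hence both assumptions hold.

Put $f(p,a)=\tau\psi(s_0,a,\mathcal P_\theta(z_1,p))$ and $\bar f(p)=\sum_ap_af(p,a)$. A first commitment $p$ reaches $s_+$ with probability $\frac12+\kappa^2\bar f(p)$. The step-2 reward is $\kappa^2$ at $s_+$, and the best step-2 reward at $s_0$ is at most $\kappa^2/2$. So every policy with first commitment $p$ satisfies

$$J^*-J(\pi)\ge\tfrac12\kappa^4\big(\max\bar f-\bar f(p)\big). \tag{5}$$

### B.2 The alternatives

We construct $K\ge\max\{2,n^D\}$ games with common features whose functions $f_j$ satisfy

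$$\sum_{j=1}^Kf_j(p,a)^2\le2\epsilon^2,\qquad\text{the sets }U_j=\{p:\bar f_j(p)>\max\bar f_j-\epsilon/2\}\text{ are disjoint}. \tag{6}$$

If $D=0$, take any $\mu_0$, $\varphi=0$, $\psi(s_0,a,\mathcal P)=\epsilon\mathbf 1\{a=1\}$, and the games $M(0,\pm1)$. The two sets are $\{p_1>1/2\}$ and $\{p_1<1/2\}$.

If $D\ge1$, take $\mu_0$ uniform. Since $D\le X(B-1)$, there are distinct pairs $(x_i,b_i)$, $i\in[D]$, with $b_i\ne B$. Let $R_i$ be the indicator of the $i$th pair and let $\rho=1$. We use only the following properties:

$$0\le R_i\le1,\qquad\mu_0(x_i)>0,\qquad R_i(x_l,b_l)-R_i(x_l,B)=\rho\,\mathbf 1\{i=l\}\ \text{ with }\rho>0. \tag{7}$$

Let $\varphi(s,a,x,b)=R_a(x,b)e_a$ for $a\le D$ and $\varphi=0$ otherwise, where $e_a$ is a coordinate vector in $\mathbb R^{d_F}$. The alternatives are indexed by the $n^D$ grid points

$$\bar p\in\Big\{\frac{n+1}{2Dn},\dots,\frac{2n}{2Dn}\Big\}^D.$$

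Alternative $\bar p$ is $M(\theta,1)$ with $\theta_i=\gamma/\bar p_i$, where $\gamma=\min\{1,B_\Theta\}/(2D^2)$. Then $\|\theta\|_1\le\min\{1,B_\Theta\}$, so $\theta\in\Theta$ and follower rewards lie in $[0,1]$.

Put $\lambda=\eta\rho\gamma$ and $c_0=e^{-\eta}\min_i\mu_0(x_i)/B$. Define

$$\ell_i(\mathcal P)=\mathcal P(x_i,b_i)-e^\lambda\mathcal P(x_i,B),\qquad\psi(s_0,a,\mathcal P)=\Big[\epsilon-\frac{4D}{c_0\lambda}\max_i|\ell_i(\mathcal P)|\Big]_+.$$

The $\ell_i$ are fixed linear functionals, so $L_\psi$ is independent of $T$. For the response $\mathcal P=\mathcal P_\theta(z_1,p)$, property (7) gives

$$|\ell_i(\mathcal P)|=\mathcal P(x_i,B)\,\big|e^{\lambda p_i/\bar p_i}-e^\lambda\big|\ge c_0\lambda\,|p_i-\bar p_i|.$$

Thus $f=\epsilon$ when $p_i=\bar p_i$ for all $i\le D$. Such a commitment exists because $\sum_i\bar p_i\le1$ and $A\ge D+1$. Moreover, $f$ vanishes unless $\max_{i\le D}|p_i-\bar p_i|<\epsilon/(4D)$, which is half the grid spacing. At each $p$, at most one alternative therefore has $f\ne0$, and (6) follows.

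### B.3 The test

*Proof of Theorem 3.* Let $\mathbb Q_j$ be the law of the full transcript, including the learner's randomness, in alternative $j$. Let $\mathbb Q_0$ be its law in $M(0,0)$. Given the past, the only observation whose law differs between these games is the first transition of an episode.

For $|x|\le1/4$, we have $\operatorname{KL}(\operatorname{Ber}(\frac12)\,\|\operatorname{Ber}(\frac12+x))=-\frac12\log(1-4x^2)\le4x^2$. The chain rule, (6), and $n^{D+2}\ge4T$ give

$$\sum_j\operatorname{KL}(\mathbb Q_0\|\mathbb Q_j)\le4\kappa^4\,\mathbb E_0\sum_{t\le T}\sum_jf_j(p_1^t,a_1^t)^2\le\frac{T\epsilon^2}2\le\frac K8.$$

Let $E_j$ be the event that $p_1^t\in U_j$ in more than half of the episodes. These events are disjoint. By Pinsker's and Jensen's inequalities,

$$\frac1K\sum_j\mathbb Q_j(E_j)\le\frac1K+\sqrt{\frac1{2K}\sum_j\operatorname{KL}(\mathbb Q_0\|\mathbb Q_j)}\le\frac12+\frac14.$$

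Hence $\mathbb Q_j(E_j^c)\ge1/4$ for some $j$. On $E_j^c$, inequality (5) and $n\le4T^{1/(D+2)}$ give

$$\operatorname{Reg}(T)\ge\frac{\kappa^4T\epsilon}8\ge\frac{\kappa^4}{32}\,T^{\frac{D+1}{D+2}}.\qquad\square$$

## C PROOFS FOR MARGINAL OBSERVATION

### C.1 Two geometric facts

**Lemma 10 (Zeros of exponential sums).** *Let $F(\theta)=\sum_{j=1}^Nc_je^{\langle\lambda_j,\theta\rangle}$ be a real exponential sum on $\mathbb R^d$, $d\ge1$, that is not identically zero. Divide an axis-parallel cube into $n^d$ equal closed subcubes. At most $C_{N,d}\,n^{d-1}$ of them contain a zero of $F$.*

*Proof.* We use induction on $N$. There are no zeros if $N=1$. Dividing by an exponential, we may assume $\lambda_1=0$, so every partial derivative has at most $N-1$ terms. In one variable, this reduction and Rolle's theorem show that a nonzero sum has at most $N-1$ zeros.

Call a coordinate $i$ active if $\partial_iF\not\equiv0$. If none is active, $F$ is a nonzero constant. Otherwise, discard the subcubes containing a zero of some active $\partial_iF$. By induction, there are at most $dC_{N-1,d}\,n^{d-1}$ of these.

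On each remaining subcube, every active derivative has constant sign. Changing the active coordinates one at a time gives a path of edges along which $F$ increases strictly from its minimum on the subcube to its maximum. If the subcube contains a zero, so does one of these edges. That zero lies on a grid line along which $F$ is not identically zero. There are $d(n+1)^{d-1}$ grid lines, each with at most $N-1$ such zeros, and each zero belongs to at most $2^d$ subcubes. □

Write $\alpha_z(\theta,p)_b=\sum_x\mu(x)\operatorname{softmax}_b(L_z(\theta,p)_{x\cdot})$ for the action marginal. Call $z$ *silent* if this marginal is uniform for all $\theta\in\mathbb R^{d_F}$ and $p\in\Delta$.

**Lemma 11 (Silent states).** *If $z$ is silent, then $\operatorname{rank}L_z(\theta,\cdot)\le C_{\rm lin}$ for every $\theta$.*

*Proof.* Since $L_z(\theta,cp)=L_z(c\theta,p)$, the marginal $\alpha_z(\theta,\cdot)$ is uniform on the positive orthant. It is real analytic, so it is uniform on all of $\mathbb R^A$. The image of $L_z(\theta,\cdot)$ is therefore a blind space. □

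### C.2 The MO upper bound

**Lemma 12.** *If $d_F\ge1$, some MO learner satisfies (2), with probability at least $1-\delta$, with $r$ replaced by $\min\{r,\max\{C_{\rm lin},d_F-1\}\}$.*

*Proof.* Suppose $z$ is not silent. Since $\alpha_z(0,p)$ is uniform, continuity gives a rational commitment $p$ for which $\alpha_z(\cdot,p)$ is nonconstant. Let the *probe* $\hat p(z)$ be the first one in a fixed enumeration. It depends only on known information. It is Borel in $z$, because for fixed $p$ nonconstancy is an open condition.

From episode 2 on, modify Algorithm 1 at each step $h$ as follows.

- Until a probe has been executed at step $h$, announce $\pi_h^t(z)=\hat p(z)$ at every nonsilent $z$.
- Once a probe at some $\hat z$ has returned the marginal $\hat\alpha$, play greedily at step $h$ in all later episodes. Select only tuples in $\mathcal C_t$ whose step-$h$ parameter satisfies $\alpha_{\hat z}(\theta,\hat p(\hat z))=\hat\alpha$, using the fixed policy if there are none.

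The tuple $Q^*$ satisfies these equations, so optimism persists on the event of Lemma 9. At a probe, the summand in (3) is at most one, and we use $1$ in place of $g_{t,h}(\chi_h^t)$ in $Y_t$. At most $H$ probes are executed in total. Thus (4) holds with its sum restricted to greedy decisions and with $H^2$ added. Both taggings of Appendix A.3 still apply, which gives the dimension $r$.

For the other bound, fix $h$. Before the probe at this step, or throughout if there is none, the visited states are silent. By Lemmas 8(b) and 11, the chosen commitments have at most $1+C_{\rm lin}$ nonzero coordinates. Lemma 1 applies to these episodes with query tags and $D=C_{\rm lin}$.

After the probe, choose $b$ such that $\alpha_{\hat z}(\theta,\hat p(\hat z))_b-\hat\alpha_b$ is nonconstant in $\theta$. Multiplying by the softmax denominators turns it into a nonzero exponential sum with at most $B^X$ terms. This sum vanishes at every later $\theta_t$. By Lemma 10 on the cube $[-B_\Theta,B_\Theta]^{d_F}$, Lemma 1 applies to these episodes with parameter tags and $D=d_F-1$. The constants do not depend on $\hat z$ or $\hat\alpha$. Adding the two bounds completes the proof. □

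### C.3 The MO lower bound

**Lemma 13.** *If $1\le D\le\min\{d_F,A-1,C_{\rm lin}\}$, then Theorem 3 holds for MO learners with $r$ replaced by $D$.*

*Proof.* Fix a blind space of dimension $D$ and let $\mu_0$ be its weights, padding weights and tables with zeros to $X$ rows. Gaussian elimination gives a basis $L^1,\dots,L^D$ and entries $(x_l,b_l)$ in occupied rows with $L^i_{x_lb_l}=\mathbf 1\{i=l\}$. For a small fixed $\rho>0$, the tables $R_i=\frac12+\rho L^i$ satisfy (7).

Run Appendix B with these tables. Every logit table that occurs lies in the blind space, so every observed action marginal is uniform in every game. The divergence bound and the test are unchanged. □

### C.4 The criterion and the separation

*Proof of Theorem 5.* Here $r=d_F$. If $C_{\rm lin}\ge d_F$, Lemma 13 with $D=d_F$ matches the upper bound of Lemma 12. Otherwise, Lemma 12 gives dimension $d_F-1$, and hence a strictly smaller exponent than in Corollary 4. Expected bounds follow as in Section 5.2. □

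*Proof of Proposition 6.* Suppose a blind space on $m$ rows has dimension at least $m$. It contains a table $L\ne0$ whose first $m-1$ rows each sum to zero. After changing the sign of $L$ if necessary, the last row has nonnegative sum. Then

$$\sum_be^{L_{xb}}\ge B+\sum_bL_{xb}\ge B$$

for every $x$, and the first inequality is strict in any nonzero row. Since $L_{xB}=0$, action $B$ has marginal probability below $1/B$. This contradiction proves $C_{\rm lin}\le X-1$.

If $X\mid B$, take $L_{xb}=y_{x+b}-y_x$ for $y\in\mathbb R^X$, with indices modulo $X$. These tables have zero last column, and $\operatorname{softmax}_b(L_{x\cdot})=\frac XB\,e^{y_{x+b}}/\sum_le^{y_l}$ averages to $1/B$ over $x$. They form a blind space of dimension $X-1$, because only constant $y$ give $L=0$. □

*Proof of Corollary 7.* The hypotheses give $r=X$ and $C_{\rm lin}=X-1$. Corollary 4 gives the SO rate. Lemma 12, and Lemma 13 with $D=X-1$, give the MO rate. □
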